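# A Short Proof of the Bounded-Difference Inequality for Almost Always Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rakhlin, Mukherjee and Poggio extended McDiarmid's inequality to functions whose differences are small only on most samples. Their proof rests on the moment inequalities of Boucheron, Bousquet, Lugosi and Massart. We prove their theorem, for every real exponent $q\ge2$ and with smaller constants, by one four-line computation. The lines are a telescoping sum, an exchange of two variables, the tangent bound for a convex function, and Hölder's inequality. No concentration inequality is quoted, and no martingale, tensorization or induction is used.

*Keywords:* Stability; generalization; bounded differences; moment inequalities.

## 1. Introduction

A learning algorithm receives an i.i.d. sample $z_1,\dots,z_n$ from a space $\mathcal Z$ and returns a hypothesis. Its ability to generalize is measured by the difference $\Psi_n(z_1,\dots,z_n)$ between the expected and empirical errors of that hypothesis. If replacing one sample point always has a small effect on $\Psi_n$, then $\Psi_n$ is concentrated around its mean. An algorithm may, however, be stable only on most samples, and one would like the conclusion to survive a rare failure.

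This is a question about an arbitrary measurable function $\xi:\mathcal Z^n\to\mathbb R$. Let $z_1,\dots,z_n,z_1',\dots,z_n'$ be i.i.d., and put

$$\Gamma=\xi(z_1,\dots,z_n),\qquad \Gamma_i'=\xi(z_1,\dots,z_i',\dots,z_n).$$

We write $x_+=\max(x,0)$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

**Definition 1.1.** The function $\xi$ has *almost always bounded differences*, with parameters $(\beta_n,\delta_n,M)$, if replacing any one coordinate of a sample changes $\xi$

- by at most $2M$ in all cases, and
- by at most $\beta_n$ when the sample lies in a given set $G\subseteq\mathcal Z^n$ of measure at least $1-\delta_n$.

The first condition holds when $|\xi|\le M$, which is the standing assumption of Rakhlin, Mukherjee and Poggio [15, Sec. 5.2]. Their extension of McDiarmid's inequality [15, Theorem 5.4], which we take as the main theorem of that paper, states that for all $q\ge2$ and $\varepsilon>0$,

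$$\mathbb P(\Gamma-\mathbb E\Gamma>\varepsilon)\le\frac{(nq)^{q/2}\big((2\kappa)^{q/2}\beta_n^q+(2M)^q\delta_n\big)}{\varepsilon^q},\qquad \kappa\approx1.271. \tag{1.1}$$

**Our goal is to prove (1.1) from first principles.** The proof replaces $2\kappa$ by $1$ and $nq$ by $n(q-1)$.

Section 2 describes the earlier routes to (1.1) and the origin of the ideas used here. Section 3 contains the whole proof. Section 4, which is not needed for (1.1), shows that the same computation reduces the coefficient of $\delta_n$. Section 5 concludes.

## 2. Historical Remarks and Motivation

Bousquet and Elisseeff [3] obtained exponential bounds for uniformly stable algorithms from McDiarmid's inequality [12]. Kutin [8] and Kutin and Niyogi [9] allowed an exceptional set of samples. Warnke [17] gave a more flexible inequality of this kind by controlling the conditional probability of the exceptional set along a martingale. Combes [6] found a short argument based on Lipschitz extension. It needs $\xi$ to be Lipschitz in the Hamming distance between any two points of $G$, which Definition 1.1 does not imply. For example, the majority of $n$ fair signs has $\beta_n=0$ and $\delta_n=O(n^{-1/2})$, but is not constant on $G$.

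The proof of (1.1) in [15] is brief because the work is done in Boucheron *et al.* [2], through a tensorization inequality for $\phi$-entropies and a recursion on the order of the moment. Direct substitution into that result also puts the factor $(2\kappa)^{q/2}$ on both terms of (1.1). The proof below gives the stronger form printed in [15].

The shortest earlier route known to us uses Rio's inequality [16], a relative of the smoothness estimates of Pinelis [14]:

$$\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2\qquad\text{if }\mathbb E[Y\mid X]=0. \tag{2.1}$$

One forms the Doob martingale of $\Gamma$, bounds its increments by the conditional Jensen inequality, and applies (2.1) inductively; see [7, Sec. 5.1] for an argument of this type. This already yields the constants of Theorem 3.1, so we claim no novelty for them. The difficulty then lies in (2.1), whose proof requires a second-order expansion of $t\mapsto\mathbb E|X+tY|^q$, Hölder's inequality, and the integration of a differential inequality. Of these steps we keep only Hölder's inequality. The martingale is replaced by a plain telescoping sum, and an exchange of variables makes a first-order tangent bound sufficient.

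The two main ingredients are due to Chatterjee. Telescoping toward an independent sample and exchanging $z_i$ with $z_i'$ is the mechanism of his covariance identity [5, Lemma 2.3]. Maurer [11, Sec. 2.4] presents the resulting proof of the Efron–Stein inequality, which is essentially the case $q=2$ below. Pairing a variable with its $(q-1)$th power and closing the estimate by Hölder's inequality is how Chatterjee bounds even moments for exchangeable pairs [4, Theorem 1.5(iii)]. Paulin, Mackey and Tropp [13] apply that method to general functions of independent variables, using a kernel built from coupled Markov chains. The use of positive parts in such estimates is also familiar; see [2], [1, Lemma 2.5] and [10, Sec. 4.1.2].

Our contribution is the combination, which we have not seen written down. Each telescoping increment has the law of an ordinary one-point difference. It can therefore go straight into Hölder's inequality, and no kernel or variance proxy has to be constructed.

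## 3. Bounding the $q$th Moment

The following theorem implies (1.1), since $q-1<q$ and $1<2\kappa$.

**Theorem 3.1.** *Let $\xi$ have almost always bounded differences with parameters $(\beta_n,\delta_n,M)$. Then for every real $q\ge2$ and every $\varepsilon>0$,*

$$\mathbb P(\Gamma-\mathbb E\Gamma>\varepsilon)\le\frac{\big(n(q-1)\big)^{q/2}\big(\beta_n^q+(2M)^q\delta_n\big)}{\varepsilon^q}.$$

**Proof.** Any two values of $\xi$ differ by at most $2Mn$, so all variables below are bounded. Subtracting a constant, assume $\mathbb E\Gamma=0$. Let

$$D_i=\xi(z_1',\dots,z_{i-1}',z_i,z_{i+1},\dots,z_n)-\xi(z_1',\dots,z_{i-1}',z_i',z_{i+1},\dots,z_n).$$

Both $D_i$ and $\Gamma-\Gamma_i'$ come from replacing one point of an i.i.d. sample, so both have $L_q$ norm at most $b:=(\beta_n^q+(2M)^q\delta_n)^{1/q}$. The function $\varphi(x)=x_+^{q-1}$ is convex, with left derivative $\varphi'(x)=(q-1)x^{q-2}$ for $x>0$ and $\varphi'(x)=0$ otherwise. We have

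$$
\begin{aligned}
\|\Gamma_+\|_q^q=\mathbb E[\Gamma\varphi(\Gamma)]
&=\sum_{i=1}^n\mathbb E\big[D_i\,\varphi(\Gamma)\big]\\
&=\sum_{i=1}^n\mathbb E\big[(D_i)_+\,(\varphi(\Gamma)-\varphi(\Gamma_i'))\big]\\
&\le\sum_{i=1}^n\mathbb E\big[(D_i)_+\,(\Gamma-\Gamma_i')\,\varphi'(\Gamma)\big]\\
&\le n(q-1)\,b^2\,\|\Gamma_+\|_q^{q-2}.
\end{aligned}\tag{3.1}
$$

The four lines hold for the following reasons.

1. The $D_i$ sum to $\Gamma-\xi(z_1',\dots,z_n')$, and $\xi(z_1',\dots,z_n')$ has mean zero and is independent of $\Gamma$.
2. Write $D_i=(D_i)_+-(-D_i)_+$. The exchange $z_i\leftrightarrow z_i'$ preserves the joint law and turns $-D_i$ into $D_i$ and $\Gamma$ into $\Gamma_i'$. Hence $\mathbb E[(-D_i)_+\varphi(\Gamma)]=\mathbb E[(D_i)_+\varphi(\Gamma_i')]$.
3. By convexity, $\varphi(x)-\varphi(y)\le(x-y)\varphi'(x)$.
4. This is Hölder's inequality with exponents $q$, $q$ and $q/(q-2)$. For $q=2$ the last exponent is $\infty$, and $0\le\varphi'\le1$.

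If $\|\Gamma_+\|_q=0$ there is nothing to prove. Otherwise (3.1) gives $\|\Gamma_+\|_q^2\le n(q-1)b^2$, and Markov's inequality $\mathbb P(\Gamma>\varepsilon)\le\|\Gamma_+\|_q^q/\varepsilon^q$ finishes the proof. □

**Remark 3.2.** The lower tail follows by considering $-\xi$. The proof does not need $\xi$ to be symmetric. It also applies to independent $z_i$ with different laws, with $z_i'$ an independent copy of $z_i$.

## 4. Rates of Convergence

In (1.1) and in Theorem 3.1, the failure probability $\delta_n$ is multiplied by $n^{q/2}$. When $|\xi|\le M$, a change in the last line of (3.1) reduces this factor to $n$.

**Theorem 4.1.** *If, in addition to the assumptions of Theorem 3.1, $|\xi|\le M$, then*

$$\mathbb P(\Gamma-\mathbb E\Gamma>\varepsilon)\le\left(\frac{n(q-1)\beta_n^2}{\varepsilon^2}\right)^{q/2}+\frac{q(q-1)}{2}\left(\frac{2M}{\varepsilon}\right)^q n\delta_n. \tag{4.1}$$

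**Proof.** Center $\Gamma$ as before, so that $|\Gamma|\le2M$. Put $a=n(q-1)\beta_n^2$ and $m=\mathbb E\Gamma_+^q$, and assume $m>0$.

The variables $D_i$ and $\Gamma-\Gamma_i'$ change sign under $z_i\leftrightarrow z_i'$, so each exceeds $\beta_n$ with probability at most $\delta_n/2$. When neither does, the $i$th integrand in the third line of (3.1) is at most $\beta_n^2\varphi'(\Gamma)$. In all cases it is at most $(q-1)(2M)^q$. Jensen's inequality gives $\mathbb E\varphi'(\Gamma)\le(q-1)m^{1-2/q}$, and therefore

$$m\le a\,m^{1-2/q}+n(q-1)(2M)^q\delta_n.$$

By the weighted arithmetic–geometric mean inequality, $a\,m^{1-2/q}\le\frac2q a^{q/2}+(1-\frac2q)m$. Rearranging,

$$m\le a^{q/2}+\tfrac12q(q-1)(2M)^q\,n\delta_n,$$

and Markov's inequality gives (4.1). □

Consider the case studied in [15], where $\beta_n=n^{-\gamma}$ and $\delta_n=\exp(-n^\theta)$ with $\gamma>1/2$ and $\theta>0$. Let $r=\min(\theta,2\gamma-1)$. The analysis there takes $q$ of order $n^\eta$ with $\eta<r$. With (4.1) one can take $\eta=r$.

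Indeed, fix $0<\varepsilon<2M$ and choose $c>0$ with $c\le\varepsilon^2/e$ and $c\log(2M/\varepsilon)\le1/2$. Set $q=cn^r$. As soon as $q\ge2$,

$$\mathbb P(\Gamma-\mathbb E\Gamma>\varepsilon)\le\exp(-cn^r/2)+c^2n^{1+2r}\exp(-n^\theta/2).$$

The exponent has order $n^r$, as in the inequality of Kutin and Niyogi [8, 9].

**Remark 4.2.** Applied to $\xi=\Psi_n$, these results concentrate $\Psi_n$ around its bias $\mathbb E\Psi_n$. For Empirical Risk Minimization with a loss in $[0,M]$, a separate result [15, Theorem 4.7] says that $\Psi_n\to0$ in probability if and only if $\mathbb E\Psi_n\to0$. The comparison argument given there also works without an exponential inequality.

Let $R(f)$ and $R_n(f)$ be the expected and empirical errors of a fixed hypothesis $f$ whose expected error is within $t>0$ of the infimum over the class. Empirical minimization gives $\Psi_n\ge R(f)-R_n(f)-t$. Since $R_n(f)$ has mean $R(f)$ and variance at most $M^2/(4n)$,

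$$|\mathbb E\Psi_n|\le\mathbb E|\Psi_n|=\mathbb E\Psi_n+2\,\mathbb E(-\Psi_n)_+\le\mathbb E\Psi_n+\frac{M}{2\sqrt n}+2t.$$

Letting $t\to0$ proves the equivalence, because $|\Psi_n|\le M$.

## 5. Summary and Open Problems

The bounded-difference inequality for almost always stable algorithms follows from the single computation (3.1). The exchange of identically distributed points, which [15] uses throughout for second moments, is enough to handle every moment of order $q\ge2$.

Two questions about the method remain. For fixed $q$, $M$ and $\varepsilon<M$, the coefficient of $\delta_n$ in (4.1) has order $n$, while the majority function only forces order $\sqrt n$. Can an equally short argument close this gap? Also, when $\delta_n=0$, optimizing over $q$ gives a Gaussian tail with a worse constant than McDiarmid's. Can a variant of (3.1) give the sharp constant while still allowing an exceptional set?

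## References

[1] S. G. Bobkov, F. Götze and H. Sambale, Higher order concentration of measure, arXiv:1709.06838.

[2] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, Moment inequalities for functions of independent random variables, *Ann. Probab.* **33**(2) (2005) 514–560.

[3] O. Bousquet and A. Elisseeff, Stability and generalization, *J. Mach. Learn. Res.* **2** (2002) 499–526.

[4] S. Chatterjee, Stein's method for concentration inequalities, *Probab. Theory Related Fields* **138** (2007); arXiv:math/0604352.

[5] S. Chatterjee, A new method of normal approximation, *Ann. Probab.* **36**(4) (2008) 1584–1610.

[6] R. Combes, An extension of McDiarmid's inequality, arXiv:1511.05240.

[7] J. Dedecker, P. Doukhan and X. Fan, Deviation inequalities for separately Lipschitz functionals of composition of random functions, arXiv:1907.01758.

[8] S. Kutin, Extensions to McDiarmid's inequality when differences are bounded with high probability, Technical report TR-2002-04, University of Chicago (2002).

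[9] S. Kutin and P. Niyogi, Almost-everywhere algorithmic stability and generalization error, Technical report, University of Chicago (2002).

[10] G. Maillard and A. Saumard, Concentration of the bootstrap empirical process, with applications to statistical inference, arXiv:2603.29415.

[11] A. Maurer, A Bernstein-type inequality for functions of bounded interaction, arXiv:1701.06191.

[12] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics 1989* (Cambridge University Press, 1989), pp. 148–188.

[13] D. Paulin, L. Mackey and J. A. Tropp, Efron–Stein inequalities for random matrices, arXiv:1408.3470.

[14] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.* **22**(4) (1994) 1679–1706.

[15] A. Rakhlin, S. Mukherjee and T. Poggio, Stability results in learning theory, *Anal. Appl.* **3**(4) (2005) 397–417.

[16] E. Rio, Moment inequalities for sums of dependent random variables under projective conditions, *J. Theoret. Probab.* **22** (2009) 146–163.

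[17] L. Warnke, On the method of typical bounded differences, arXiv:1212.5796.
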